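# Estimating the a priori distribution of m,n-patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $T$ independent $m,n$-patterns are drawn from an unknown distribution and examined in turn, each at $r$ sample points of our choice. The distribution is to be estimated in the Kantorovich distance induced by the Lebesgue loss. The order of the minimax risk is found for all fixed $m,n\ge2$ and $r$. The risk does not tend to zero if $r<n$. If $r\ge n\ge3$, its order is $T^{-1/\kappa}$ with $\kappa=\max(4n-4-r,\,2n-2)$, so that each further point improves the exponent until $r=2n-2$. If $r\ge n=2$, its order is $T^{-1/2}\log T$. For $n\ge4$, $r$ is also allowed to grow. The rate for completely observed patterns is then reached with about $\log_2T$ points per pattern if they are chosen sequentially, whereas a number of order $T^{1/(n-1)}$ is necessary and sufficient if they are chosen together.

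*Key words and phrases.* Pattern, sample points, a priori distribution, empirical Bayes, sequential design, minimax rate.

## 1. Introduction and summary

Moore (1974) called a coloring of $[0,1]$ with $m$ colors and at most $n$ cells an $m,n$-pattern, and studied its reconstruction from the colors at $r$ sample points. He described all the a priori distributions $\lambda$ on these patterns and showed that, for fixed sample points, each has a Bayesian reconstruction rule. To use the rule one must know $\lambda$. In the empirical Bayes situation of Robbins (1956), $\lambda$ would be estimated from patterns met earlier, but these too have been seen at only $r$ points. We ask how well $\lambda$ can be estimated from $T$ such patterns when the points are well placed, and what each further point is worth.

No assumption is made on $\lambda$. For fixed $m,n,r$, the minimax risk in the Kantorovich distance has the following order.

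| Case | Order |
|---|---|
| $r<n$ | $1$ |
| $n\ge3,\ n\le r\le 2n-2$ | $T^{-1/(4n-4-r)}$ |
| $n\ge3,\ r\ge 2n-2$ | $T^{-1/(2n-2)}$ |
| $n=2,\ r\ge2$ | $T^{-1/2}\log T$ |

These rates are attained by nonrandom sample points, varying from pattern to pattern, and no randomized or sequential choice improves them. Roughly speaking, each of the $n-1$ changes of color needs a sample point near it. A second point on the other side of a change makes the observed event rare, and so reduces the variance.

The closest earlier work is that of Yang, Hanneke and Carbonell (2013, 2018) on priors over a class of two-valued functions observed at independent random points. They showed that a number of points equal to the Vapnik–Chervonenkis dimension identifies the prior. For priors with Hölder densities they gave upper and lower bounds in total variation, which do not match. The $2,n$-patterns have dimension $n$, so the threshold $r=n$ is not new for two colors. The new results here are the rates. They depend on choosing the points: no fixed number of independent uniform points attains them (Theorem 3.1).

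A single change of color observed at two points is an interval-censored variable; see Groeneboom and Wellner (1992) and Birgé (1999). Castiglioni, Lunghi and Marchesi (2026) estimate a multivariate distribution function, in the uniform norm, from one chosen comparison per observation. Barnes, Han and Özgür (2020) and Acharya, Canonne, Singh and Tyagi (2021) estimate densities when each observation is reduced to an arbitrary message of given length. Our lower bounds borrow from that literature the device of summing the information over all the perturbations. The dependence of the exponent on $r$ comes from the special form of the messages that sample points can give.

Section 2 reduces the problem to an inversion on dyadic grids, and Section 3 contains lower bounds. The case of fixed $r$ and $n\ge3$ is settled in Section 4. In Section 5, $n\ge4$ and $r$ may grow. It is shown there that $(1+\eta)\log_2T$ sequential points per pattern give the same rate as complete observation, although they may miss a cell of length of order $1/\log T$. The $m,2$-patterns are treated in Section 6 and the Appendix.

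## 2. Designs and words

Let $m,n\ge2$, $K=\{1,\dots,m\}$ and $d=n-1$. The set $A$ of $m,n$-patterns consists of the functions $a:[0,1]\to K$ which are constant on each of at most $n$ intervals or points partitioning $[0,1]$. The loss $\ell(a,a')$ is the Lebesgue measure of $\{a\ne a'\}$. We use Moore's $\sigma$-algebra on $A$. The maps $a\mapsto a(x)$ and the $\ell$-continuous functions are measurable (Moore (1974), Propositions 3.1 and 4.2, and Appendix).

The Kantorovich distance between two a priori distributions is

$$\rho(\lambda,\mu)=\sup_f\Big|\int f\,d\lambda-\int f\,d\mu\Big|,$$

where $f$ ranges over the functions with $|f(a)-f(a')|\le\ell(a,a')$. Clearly $\rho\le1$.

This distance controls the cost of a wrong prior. Suppose that a new pattern is reconstructed from $r$ random points, each with a density at most $\beta$. Two patterns $a,a'$ give different observations with probability at most $r\beta\ell(a,a')$, so every risk function has Lipschitz constant at most $1+r\beta$. A Bayesian rule relative to $\mu$ is therefore within $2(1+r\beta)\rho(\lambda,\mu)$ of the Bayes risk relative to $\lambda$.

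Let $a_1,\dots,a_T$ be independent with distribution $\lambda$. They are examined one after another, without returning to earlier ones. Each is observed without error at no more than $r$ points.

**Definition.** In a *sequential* design each sample point may depend on all the colors already observed, and on a random element independent of the patterns. The design is *single-stage* if all the points for $a_t$ are chosen before any color of $a_t$ is seen. It is *fixed* if all the points are nonrandom.

Put
$$M(T,r)=\inf\sup_\lambda E\rho(\hat\lambda,\lambda),$$
the infimum being over sequential designs and estimates $\hat\lambda$. Define $M_1(T,r)$ in the same way for single-stage designs, so that $M\le M_1$. Throughout, $T\ge2$. The signs $\lesssim,\gtrsim,\asymp$ hide positive constants depending only on $m$ and $n$, unless more is stated.

Let $h\ge0$ and $L=2^h$. The *sites* $0,1,\dots,L$ of level $h$ stand for the points $0,1/L,\dots,1$, and the *edge* $e$ joins the sites $e-1$ and $e$. A *change* of a coloring of the sites is an edge whose ends have different colors. A *run* is a maximal set of consecutive sites of one color. Let $S_h$ be the set of colorings with at most $d$ changes, which we call *words*. Then $|S_h|\lesssim L^d$.

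A word is identified with the pattern which extends it and is constant on each $[i/L,(i+1)/L)$. Let $a^h\in S_h$ be the restriction of $a$ to the sites. Since $a$ is constant on all but at most $d$ of these intervals,
$$\ell(a,a^h)\le d2^{-h}.\tag{2.1}$$

**Definition.** A family of functions $\varphi_w:S_h\to[-1,1]$, $w\in S_h$, is *triangular* if $\varphi_w(w)=1$ and if, for $v\neq w$, $\varphi_w(v)\ne0$ only when the changes of $w$ form a proper subset of those of $v$. We then write $\Phi_w(\lambda)=\int\varphi_w(a^h)\,d\lambda(a)$.

**Proposition 2.1.** *Suppose that a triangular family and estimates $\hat\Phi_w$ are given at each level $h=0,\dots,H$. There is an estimate $\hat\lambda$, computed from them, such that for every $\lambda$*
$$\rho(\hat\lambda,\lambda)\lesssim2^{-H}+D(\lambda),\qquad D(\lambda)=\sum_{h=0}^H2^{-h}\sum_{w\in S_h}|\hat\Phi_w-\Phi_w(\lambda)|.$$

**Proof.** For two priors put $\nu_h(v)=\lambda\{a^h=v\}-\mu\{a^h=v\}$. We use the classical decomposition over scales (Dudley (1969)). Let $f$ be 1-Lipschitz, normalized so that $|f|\le1$, and write
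$$f(a)=f(a^0)+\sum_{h=1}^H[f(a^h)-f(a^{h-1})]+[f(a)-f(a^H)].$$
The $h$th summand is a function of $a^h$, bounded by $d2^{1-h}$ because of (2.1). Hence
$$\rho(\lambda,\mu)\lesssim2^{-H}+\sum_{h\le H}2^{-h}\|\nu_h\|_1.$$

The vector $(\Phi_w(\lambda)-\Phi_w(\mu))_{w\in S_h}$ equals $(I+V)\nu_h$, where $V$ has zero diagonal and $V(w,v)=\varphi_w(v)$ otherwise. By triangularity, $V^n=0$ and each column of $V$ has at most $2^dm^n$ nonzero entries. So $(I+V)^{-1}=\sum_{i<n}(-V)^i$ has norm $\lesssim1$ on $l^1$. It follows that
$$\rho(\lambda,\mu)\lesssim2^{-H}+D(\lambda)+D(\mu).$$

Let $\hat\lambda$ minimize $D$ among the distributions on $S_H$. The distribution of $a^H$ under $\lambda$ is one of these and has the same $\Phi_w$'s as $\lambda$. Thus $D(\hat\lambda)\le D(\lambda)$. □

## 3. Lower bounds

The first bound is the usual parity argument.

**Proposition 3.1.** *If $r<n$, then $M(T,r)\ge1/(2r+2)$ for every $T$.*

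**Proof.** Divide $[0,1]$ into $r+1$ equal intervals and give each the color 1 or 2. Let $\lambda_0$ and $\lambda_1$ be uniform on the colorings with an even and an odd number of 2's respectively. Under both, the colors of any $r$ intervals are independent and uniform. So the data from any sequential design have the same distribution under both. Taking for $f$ the distance to the set of even colorings gives $\rho(\lambda_0,\lambda_1)\ge1/(r+1)$. The triangle inequality completes the proof. □

For $z\in[0,1)^d$, let $a_z(x)$ be 1 or 2 according as the number of indices $i$ with $(i-1+z_i)/d\le x$ is even or odd. Then $\ell(a_z,a_{z'})=\|z-z'\|_1/d$. A density $p$ on the cube is identified with the resulting prior. If $f$ is 1-Lipschitz on the cube for $\|\cdot\|_1$, then $a\mapsto\inf_z[f(z)/d+\ell(a,a_z)]$ is a 1-Lipschitz extension of $f/d$ to $A$. Therefore
$$\rho(p,p')\ge\frac1d\int f\,(p-p').\tag{3.1}$$

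Observing $a_z$ at $(i-1+u)/d$, where $0\le u<1$, amounts to asking whether $z_i\le u$. The point 1 gives no information. Thus, given the past and the randomization, the examination of $a_t$ defines a partition $\mathcal R_t$ of the cube into at most $2^r$ boxes $R=R_1\times\dots\times R_d$, and reveals the box containing $z$. The sides of any one box have altogether at most $r$ end points in $(0,1)$. For a single-stage design, $\mathcal R_t$ is a product of partitions of the coordinate intervals. Boxes of volume $|R|=0$ are ignored.

Let $P_p$ be the distribution of the data, including the randomization. Suppose that $p'\ge\frac12$. The chain rule for the Kullback–Leibler divergence and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_p,P_{p'})\le2E_p\sum_{t=1}^T\sum_{R\in\mathcal R_t}\frac1{|R|}\Big(\int_R(p-p')\Big)^2.\tag{3.2}$$

For an interval $J$, let $\psi_J$ be $1$ on its left half, $-1$ on its right half and $0$ elsewhere. Let $1/\varepsilon$ be a multiple of 4, and let $\mathcal J$ be the partition of $[\frac14,\frac34]$ into intervals of length $\varepsilon$. For an interval $I$ and a partition $\mathcal R$ into boxes, put
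$$\sigma(I)=\frac1{|I|}\sum_{J\in\mathcal J}\Big(\int_I\psi_J\Big)^2,\qquad\sigma(\mathcal R)=\sum_{R\in\mathcal R}\prod_{i=1}^d\sigma(R_i).$$

**Proposition 3.2.** *Suppose that a design has $E_p\sigma(\mathcal R_t)\le\Gamma$ for all $p$ and $t$, and that $T\Gamma(2\varepsilon)^d\le\frac14$. Then every estimate based on it has maximum risk $\gtrsim\varepsilon$.*

**Proof.** We follow Assouad's method (Tsybakov (2009), Chapter 2). There are $(2\varepsilon)^{-d}$ cubes $Q=J_1\times\dots\times J_d$ with sides in $\mathcal J$. Put $\psi_Q(z)=\prod_i\psi_{J_i}(z_i)$ and
$$p_\xi=1+\tfrac12\sum_Q\xi_Q\psi_Q,\qquad\xi_Q=\pm1.$$

Let $u(z)$ be the distance from $z$ to the set where some coordinate is a multiple of $\varepsilon/2$. The function $u\sum_{Q:\,\xi_Q\ne\xi'_Q}\xi_Q\psi_Q$ is 1-Lipschitz. So (3.1) gives
$$\rho(p_\xi,p_{\xi'})\gtrsim\varepsilon^{d+1}\,\#\{Q:\xi_Q\ne\xi'_Q\}.\tag{3.3}$$

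Let $\xi^Q$ be $\xi$ with the sign at $Q$ reversed. By (3.2), for every $\xi$,
$$\sum_Q\mathrm{KL}(P_{p_\xi},P_{p_{\xi^Q}})\le2T\Gamma.$$
The average of these divergences is at most $\frac12$. By the inequalities of Pinsker and Jensen, so is the average of the total variation distances. Hence, for uniformly distributed $\xi$, any estimate $\hat\xi$ has on average at least a quarter of its signs wrong.

Given $\hat\lambda$, let $p_{\hat\xi}$ be nearest to it. Then $\rho(p_{\hat\xi},p_\xi)\le2\rho(\hat\lambda,p_\xi)$, and (3.3) gives the result. □

For $r\ge n$ put
$$j=\min(r-d,\,d),\qquad\kappa=3d-j=\max(4n-4-r,\;2n-2).$$

**Theorem 3.1.** *Let $r\ge n$.*

(a) $M(T,r)\gtrsim(2^rT)^{-1/\kappa}$.

(b) $M_1(T,r)\gtrsim(r^dT)^{-1/(2d)}$.

(c) *The minimax risk is $\gtrsim T^{-1/d}$ even if the patterns are completely observed.*

(d) *If all the sample points are independent and uniform, every estimate has maximum risk $\gtrsim(T\log^dT)^{-1/(3d)}$, with a constant depending also on $r$.*

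**Proof.** An interval $J$ contributes to $\sigma(I)$ only if it contains an end point of $I$, and $|\int_I\psi_J|\le\min(\varepsilon/2,|I|)$. If $I$ has just one end point in $(0,1)$ and $\sigma(I)\neq0$, then $|I|\ge\frac14$. Consequently
$$\sigma(I)=0,\qquad\sigma(I)\le\varepsilon^2,\qquad\sigma(I)\le\varepsilon,$$
according as $I$ has no, one or two end points in $(0,1)$. In each case below we find $\Gamma$ and take the largest $\varepsilon$ allowed by Proposition 3.2.

(a) A box contributes only if each of its $d$ sides has an end point in $(0,1)$. At most $j$ sides can then have two. So $\Gamma=2^r\varepsilon^{2d-j}$ will do.

(b) There are at most $(r+1)^d$ boxes, so we may take $\Gamma=(r+1)^d\varepsilon^d$.

(c) Replace (3.2) by $\mathrm{KL}\le2T\int(p-p')^2$. Since $\sum_Q\int\psi_Q^2\le1$, the proof of Proposition 3.2 applies with $\Gamma=1$.

(d) Condition on the coordinate to which each sample point refers. The $d$ coordinate partitions are then independent, and each is made by at most $r$ uniform points. Its two outer intervals contribute at most $2\varepsilon^2$ to the sum of the $\sigma(I)$. If $X$ is the distance between two of the points, the interval between them contributes at most $2\min(\varepsilon,X)^2/X$. As $X$ has density at most 2, the expectation of this is $\lesssim\varepsilon^2\log(1/\varepsilon)$. So we may take $\Gamma\asymp\varepsilon^{2d}\log^d(1/\varepsilon)$. □

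## 4. A fixed number of sample points

**Theorem 4.1.** *Let $r\ge n\ge3$. With constants depending only on $m,n,r$,*
$$M(T,r)\asymp M_1(T,r)\asymp T^{-1/\kappa},$$
*and this rate is attained by a fixed design.*

Since $\kappa<3d$, Theorem 3.1(d) shows that uniform sample points lose a power of $T$.

**Proof.** The lower bound is Theorem 3.1(a). For the upper bound, note that $1\le j\le d$ and $d+j\le r$.

*The triangular family.* For a constant word $w\in S_h$, let $\varphi_w(v)=1\{v(0)=w(0)\}$. Otherwise let $w$ have changes $e_1<\dots<e_k$ and successive colors $c_0,\dots,c_k$. Put $i=\min(j,k)$ and
$$U_w=\{v:\ v(e_q-1)=c_{q-1},\ v(e_q)=c_q\ \text{ for }q=1,\dots,i\},$$
$$\varphi_w(v)=1\{v\in U_w\}\prod_{q=i+1}^k\big(1\{v(e_q)=c_q\}-1\{v(e_q-1)=c_q\}\big).\tag{4.1}$$

If $\varphi_w(v)\ne0$, every $e_q$ is a change of $v$. Suppose that $v$ has no other changes, and let $c'_0,\dots,c'_k$ be its colors. Since $v\in U_w$ and $i\ge1$, we have $c'_q=c_q$ for $0\le q\le i$. If $q>i$ and $c'_{q-1}=c_{q-1}$, then the factor with index $q$ equals $1\{c'_q=c_q\}$, because $c_{q-1}\ne c_q$. By induction $v=w$. Also $\varphi_w(w)=1$. The family is therefore triangular.

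*The design at one level.* Expanding (4.1) writes $\varphi_w$ as a signed sum of $2^{k-i}$ indicators. Each of the corresponding events is contained in $U_w$ and depends on at most $2i+(k-i)\le d+j\le r$ sites. For each event, observe $N_h$ new patterns at those sites and estimate its probability by its frequency. Do the same for the constant words, with $i=0$ and $U_w=S_h$. This uses $\lesssim L^dN_h$ patterns and gives
$$E|\hat\Phi_w-\Phi_w(\lambda)|\lesssim N_h^{-1/2}\lambda\{a^h\in U_w\}^{1/2}.$$

There are $\lesssim L^k$ words $w$ with $k$ changes. A given $v$ belongs to $U_w$ for $\lesssim L^{k-i}$ of them, since the first $i$ changes of $w$ must be changes of $v$. By the Cauchy–Schwarz inequality, the sum of $\lambda\{a^h\in U_w\}^{1/2}$ over these words is $\lesssim L^{k-i/2}\le L^{d-j/2}$. Thus
$$E\sum_{w\in S_h}|\hat\Phi_w-\Phi_w(\lambda)|\lesssim2^{h(d-j/2)}N_h^{-1/2}.$$

*The allocation.* Take $N_h=2^{(2d-j)H+(H-h)}$ for $h\le H$. Since $d\ge2$, the number of patterns used is $\lesssim\sum_h2^{hd}N_h\lesssim2^{\kappa H}$. Moreover,
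$$ED(\lambda)\lesssim2^{-H}\sum_{h\le H}2^{-(H-h)(2d-j-1)/2}\lesssim2^{-H}.$$
Choose the largest $H$ for which $T$ patterns suffice, and apply Proposition 2.1. Bounded values of $T$ are covered by $\rho\le1$. □

## 5. A growing number of sample points

Beyond $r=2n-2$ the exponent no longer changes. Further points still help, and now it matters whether they are chosen sequentially.

**Theorem 5.1.** *Let $n\ge4$, $d=n-1$ and $r\ge2d$.*

(a) *With constants depending only on $m,n$,*
$$M_1(T,r)\asymp\max\{(r^dT)^{-1/(2d)},\ T^{-1/d}\}.$$

(b) *Let $0<\eta<1$. With constants depending only on $m,n,\eta$,*
$$M(T,r)\asymp\begin{cases}(2^rT)^{-1/(2d)}&\text{if }r\le(1-\eta)\log_2T,\\[2pt] T^{-1/d}&\text{if }r\ge(1+\eta)\log_2T.\end{cases}$$

By (a) and Theorem 3.1(c), $T^{-1/d}$ is the minimax rate for completely observed patterns. The idea behind (b) is that a word with a short run is seldom detected, but such words are proportionately few.

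**Proof.** The lower bounds are in Theorem 3.1. For the upper bounds we may suppose that $T$ is large and, by Theorem 4.1, that $r\ge(d+1)^2$. Let $0\le b\le H$ and $s\ge1$ be integers, to be chosen at the end.

*The two designs.* At level $h\le H$, put $g=2^{\min(b,h)}$ and divide the $L$ edges into $L/g$ *windows* of $g$ consecutive edges. For each pattern examined at this level, draw $d$ windows independently and uniformly. Then observe a set of *initial sites*, defined as follows.

For (a), the initial sites are site 0 and all the sites of the drawn windows. Nothing else is observed. This is a single-stage design with at most $1+d(2^b+1)$ points.

For (b), the initial sites are site 0 and, for each draw, the two ends of the window and $d$ groups of $s$ sites chosen independently and uniformly in it. Next consider the pairs of consecutive initial sites which lie in a common drawn window and have different colors. There are at most $d$ such pairs. Bisect each, always keeping a half whose ends have different colors, until an edge is reached. This design uses at most $1+d(2+ds)+db$ points.

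*The triangular family.* For $w\in S_h$, let $G_w$ be the event that every change of $w$ lies in a drawn window and every run of $w$ contains an initial site. It depends only on the randomization. Its probability $\pi(w)$ is known, and is positive by (5.2) below. Let $Z_w=1$ if

1. $G_w$ occurs;
2. both ends of every change of $w$ have been observed;
3. all the observed colors agree with $w$.

Let $Z_w=0$ otherwise, and put
$$\varphi_w(v)=E(Z_w\mid a^h=v)/\pi(w)\in[0,1].$$

If $\varphi_w(v)>0$, then $v$ agrees with $w$ at site 0 and at both ends of each change of $w$. So either $v=w$, or the changes of $w$ form a proper subset of those of $v$.

Suppose now that $a^h=w$ and that $G_w$ occurs. In design (a), clearly $Z_w=1$. In design (b), each change lies between two consecutive initial sites of its window. No other change lies between these sites, since otherwise some run would contain no initial site. Their colors therefore differ, and the bisection finds the change. Again $Z_w=1$. Hence $\varphi_w(w)=1$, and the family is triangular.

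Let $\hat\Phi_w$ be the average of $Z_w/\pi(w)$ over $N_h$ patterns, weighted as in Horvitz and Thompson (1952). It is unbiased, with variance at most $\Phi_w(\lambda)/(N_h\pi(w))$. Triangularity gives $\sum_w\Phi_w(\lambda)\lesssim1$. By the Cauchy–Schwarz inequality,
$$E\sum_{w\in S_h}|\hat\Phi_w-\Phi_w(\lambda)|\lesssim\Big(\frac1{N_h}\sum_{w\in S_h}\frac1{\pi(w)}\Big)^{1/2}.\tag{5.1}$$

*The sum of the weights.* Let the $k$ changes of $w$ lie in $q$ distinct windows. With probability $(g/L)^q$ these are the first $q$ windows drawn, in order. Suppose that this happens. Call a run *inner* if it lies between two changes in the same window. There are $k-q$ inner runs, containing say $t_1,\dots,t_{k-q}<g$ sites. Every other run contains site 0 or the right end of a drawn window.

In design (b), the $i$th inner run is hit by the $i$th group of its window with probability
$$1-\Big(1-\frac{t_i}{g+1}\Big)^s\ge\Big(1+\frac{2g}{st_i}\Big)^{-1},$$
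where we used $(1-y)^s\le1/(1+sy)$. These events are independent, so
$$\frac1{\pi(w)}\le\Big(\frac Lg\Big)^q\prod_{i=1}^{k-q}\Big(1+\frac{2g}{st_i}\Big).\tag{5.2}$$

Up to a bounded number of choices, $w$ is determined by the first change in each of its $q$ windows and by the $t_i$. The first changes can be placed in at most $L^q$ ways, and
$$\sum_{t=1}^{g-1}\Big(1+\frac{2g}{st}\Big)\le g+\frac{2gb}s.$$
Since $g\le L^2/g$, it follows that
$$\sum_w\frac1{\pi(w)}\lesssim\Big(\frac{L^2}g+\frac{gb}s\Big)^d.$$
In design (a) the inner runs are certainly hit, and the same bound holds without the term $gb/s$.

We have $L^2/g\le2^{H-b+h}$ and $g\le2^h$. In design (b), assume that
$$b/s\lesssim2^{H-b}.\tag{5.3}$$
Then $\sum_w1/\pi(w)\lesssim2^{(H-b+h)d}$ in both designs.

*The allocation.* Take $N_h=\lceil2^{(2H-b)d-(H-h)/2}\rceil$. The total number of patterns is at most $8\cdot2^{(2H-b)d}$. By (5.1), and because $d\ge3$,
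$$ED(\lambda)\lesssim2^{-H}\sum_{h\le H}2^{-(H-h)(d/2-5/4)}\lesssim2^{-H}.$$

Let $B$ be the largest integer with $8\cdot2^{Bd}\le T$. For $b\le B$, take $H=\lfloor(B+b)/2\rfloor$. Then $H\ge b$, $T$ patterns suffice, and Proposition 2.1 gives a risk
$$\lesssim(2^{bd}T)^{-1/(2d)}.\tag{5.4}$$

For (a), take the largest $b\le B$ with $1+d(2^b+1)\le r$. Then $2^b\asymp\min(r,T^{1/d})$.

For the first case of (b), take $s=1$ and $b=\lfloor(r-(d+1)^2)/d\rfloor$. At most $r$ points are used, and $2^{bd}\asymp2^r$. For large $T$ we have $b\le B$ and $2^{H-b}\gtrsim T^{\eta/(2d)}$, so (5.3) holds.

For the second case of (b), take $b=B$ and $s=\lfloor\eta\log_2T/(2d^2)\rfloor$. For large $T$, the number of points is at most $1+2d+(1+\eta/2)\log_2T\le r$. Also $b/s$ is bounded, so (5.3) holds.

In each case (5.4) is the required bound. □

The exact order of $M(T,r)$ when $r/\log_2T\to1$ is not determined here, nor is the behavior for growing $r$ when $n\le3$.

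## 6. Example

Moore's example concerns patterns with two cells. For such patterns all the levels contribute equally to the error, and a logarithm appears.

**Theorem 6.1.** *Let $n=2$ and $r\ge2$. With constants depending only on $m,r$,*
$$M(T,r)\asymp M_1(T,r)\asymp T^{-1/2}\log T,$$
*and this rate is attained by a fixed design with two points per pattern.*

**Proof.** The lower bound is proved in the Appendix. For colors $c\ne c'$, put
$$F_c=\lambda\{a(0)=c\},\qquad F_{cc'}(x)=\lambda\{a(0)=c,\ a(x)=c'\}.$$
A pattern changes color at most once, so for $x<y$
$$F_{cc'}(y)-F_{cc'}(x)=\lambda\{a(x)=c,\ a(y)=c'\}.$$

Let $L=2^H$. For each $h\le H$ and each dyadic interval of length $2^{-h}$, observe $2^{2H-h}$ new patterns at its two ends. This uses $(H+1)4^H$ patterns. Estimate the increments of $F_{cc'}$ over these intervals by frequencies. The patterns with $h=0$ also estimate $F_c$, with mean error at most $2^{-H}$.

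Write $(0,i/L]$ as a union of dyadic intervals of distinct lengths, and let $\hat F_{cc'}(i/L)$ be the sum of the corresponding estimates, which are independent. An interval of length $2^{-h}$ is used for at most $L2^{-h}$ values of $i$. The increments over all the intervals of this length add up to at most 1. Hence
$$\frac1L\sum_{i=1}^L\operatorname{Var}\hat F_{cc'}(i/L)\le\sum_{h=0}^H\frac{2^{-h}}{2^{2H-h}}=(H+1)4^{-H}.$$

If $f$ is 1-Lipschitz, moving the change of $a^H$ to the right one edge at a time gives
$$f(a^H)=f(\text{the constant pattern }a(0))+\sum_{c\ne c'}\sum_{i=1}^L\beta_{cc'i}\,1\{a(0)=c,\ a(i/L)=c'\},$$
where the coefficients do not depend on $a$ and $|\beta_{cc'i}|\le1/L$. So $\rho(\lambda,\mu)\lesssim2^{-H}+D(\lambda)+D(\mu)$, where now
$$D=\sum_c|\hat F_c-F_c|+\frac1L\sum_{c\ne c'}\sum_{i=1}^L|\hat F_{cc'}(i/L)-F_{cc'}(i/L)|.$$

Minimizing $D$ as in Proposition 2.1 gives a risk $\lesssim2^{-H}(H+1)^{1/2}$. For the largest $H$ with $(H+1)4^H\le T$, this is $\lesssim T^{-1/2}\log T$. □

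## 7. Appendix

It remains to prove the lower bound in Theorem 6.1. We shift a smooth distribution on the parameters, in the spirit of the van Trees inequality (Gill and Levit (1995)). The notation is that of Section 3 with $d=1$, and TV denotes total variation distance. By monotonicity in $T$, we may suppose that $T$ is large. Put
$$H=\lfloor\tfrac13\log_2T\rfloor,\qquad\alpha=\frac{(2^rT)^{-1/2}}{80},\qquad\tau=16\alpha H^{1/2}.$$

Let $J$ range over the half-open dyadic intervals of lengths $1,\frac12,\dots,2^{1-H}$. The function $\Lambda_J(x)=|J|^{-1}\int_0^x\psi_J$ is a tent on $J$, of height $\frac12$ and integral $|J|/4$. Let
$$F_\theta(x)=x+\sum_J\theta_J\Lambda_J(x),\qquad p_\theta=F_\theta'.$$
For large $T$, $(\tau+\alpha)2^H\le\frac12$. So $p_\theta$ is a density bounded below by $\frac12$ whenever all $|\theta_J|\le\tau+\alpha$. Write $P_\theta$ for the corresponding distribution of the data.

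By (3.1), $\rho(p_\theta,p_{\theta'})\ge\int|F_\theta-F_{\theta'}|$. Replacing $\hat\lambda$ by a nearest $p_\theta$ with all $|\theta_J|\le\tau$ at most doubles its error on this family. Give the $\theta_J$ independent densities $\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$. It is enough to show that, for every estimate $\hat F$,
$$\int_0^1e(x)\,dx\gtrsim\alpha H,\qquad\text{where }e(x)=E|\hat F(x)-F_\theta(x)|.$$

For $x\in(0,1)$, let the vector $v^x$ have coordinate $\alpha$ at the $H$ intervals containing $x$, and zero elsewhere. Put
$$\Delta(x)=F_{\theta+v^x}(x)-F_\theta(x)=\alpha\sum_J\Lambda_J(x).$$
Then $0\le\Delta\le\alpha H/2$ and $\int\Delta=\alpha H/4$.

Let $\mathbf P$ be the joint distribution of $(\theta,\text{data})$, and $\mathbf P_x$ that of $(\theta-v^x,\text{data})$. Denoting the first coordinate by $\vartheta$, we have
$$e(x)=\int|\hat F(x)-F_\vartheta(x)|\,d\mathbf P=\int|\hat F(x)-F_\vartheta(x)-\Delta(x)|\,d\mathbf P_x.$$
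Consequently
$$2e(x)\ge\Delta(x)\,[1-\mathrm{TV}(\mathbf P,\mathbf P_x)].\tag{7.1}$$
Moreover,
$$\mathrm{TV}(\mathbf P,\mathbf P_x)\le\mathrm{TV}(\text{law of }\theta,\ \text{law of }\theta-v^x)+E\,\mathrm{TV}(P_\theta,P_{\theta+v^x}).\tag{7.2}$$

*The first term.* The square root of the density of $\theta_J$ has a derivative of $L^2$ norm $\pi/(2\tau)$. A shift by $\alpha$ therefore moves it by at most $\alpha\pi/(2\tau)$ in $L^2$. The squared Hellinger distance is subadditive over independent coordinates, and the Hellinger distance dominates TV. So the first term is at most $H^{1/2}\alpha\pi/(2\tau)<\frac18$.

*The second term.* If $R$ is an interval with ends $u<u'$, then
$$\int_R(p_{\theta+v^x}-p_\theta)=\alpha\sum_{J\ni x}[\Lambda_J(u')-\Lambda_J(u)].$$
As a function of $x$, the summand with $|J|=2^{-h}$ is bounded by $\min(1,2^h|R|)$ and vanishes outside two intervals of length $2^{-h}$. The $L^2(dx)$ norm of the sum is therefore at most
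$$(2|R|)^{1/2}\sum_h\min\{(2^h|R|)^{1/2},(2^h|R|)^{-1/2}\}\le10|R|^{1/2}.$$

The expectation in (3.2) is taken under $P_\theta$, which does not depend on $x$. Integrating (3.2) thus gives
$$\int_0^1\mathrm{KL}(P_\theta,P_{\theta+v^x})\,dx\le200\cdot2^rT\alpha^2=\tfrac1{32}.$$
By the inequalities of Pinsker and Jensen, the second term of (7.2) has integral at most $\frac18$.

Hence $\int\mathrm{TV}(\mathbf P,\mathbf P_x)\,dx\le\frac14$. Integrating (7.1), we obtain
$$2\int_0^1e(x)\,dx\ge\frac{\alpha H}4-\frac{\alpha H}8=\frac{\alpha H}8,$$
which is of order $T^{-1/2}\log T$. □

## References

Acharya, J., Canonne, C. L., Singh, A. V. and Tyagi, H. (2021). Optimal rates for nonparametric density estimation under communication constraints. arXiv:2107.10078.

Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**, paper 236.

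Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Math. Methods Statist.* **8** 285–298.

Castiglioni, M., Lunghi, A. and Marchesi, A. (2026). The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* **40** 40–50.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Groeneboom, P. and Wellner, J. A. (1992). *Information Bounds and Nonparametric Maximum Likelihood Estimation.* Birkhäuser, Basel.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.* **47** 663–685.

Moore, M. (1974). Bayesian reconstructions of m,n-patterns. *Ann. Statist.* **2** 1226–1237.

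Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 157–163.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Yang, L., Hanneke, S. and Carbonell, J. (2013). A theory of transfer learning with applications to active learning. *Mach. Learn.* **90** 161–189.

Yang, L., Hanneke, S. and Carbonell, J. (2018). Bounds on the minimax rate for estimating a prior over a VC class from independent learning tasks. *Theoret. Comput. Sci.* **716** 124–140.
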